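# A KRUSKAL THEOREM FOR BM TENSOR REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bhattacharya–Mesner (BM) representation writes a third-order tensor as a sum of $r$ products of three matrices, called templates. We give deterministic conditions under which a given representation is the only one. They use a Kruskal rank for templates that accounts for linear relations with separable coefficients. If the three ranks sum to at least $2r+2$, the BM rank is $r$ and the terms are determined on more than 99% of the entries. An additional uniqueness condition on single slices gives global uniqueness. The threshold $2r+2$ is sharp. When separable relations add nothing to the constant ones and no line is degenerate, BM uniqueness is *equivalent* to uniqueness of the canonical polyadic decomposition formed by the vectorized templates. For templates bounded away from zero and infinity, a spectral certificate also gives global stability: every sufficiently accurate fit recovers the terms, with a dimension-free Lipschitz constant and no bound on the fitted factors. The certificate needs side lengths exponential in a power of $r$. For nondegenerate random templates with independent positions, polynomial side lengths suffice.

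## 1 INTRODUCTION

A fitted latent representation can be interpreted only if no essentially different one explains the data equally well. For the canonical polyadic (CP) decomposition, Kruskal (1977) turned this requirement into a condition on the factors at hand. His theorem underlies much of the identifiability theory of latent-variable models (Allman et al., 2009).

The BM model, used for video compression and separation by Tian et al. (2025), is

$$X=\sum_{t=1}^rT_t,\qquad T_t(i,j,k)=A_t(i,k)\,B_t(i,j)\,C_t(j,k). \tag{1}$$

Anonymous (2027) determined its gauge group, gave a Jacobian test for local uniqueness, and proved global uniqueness for $r=1$. That paper also showed that separable (rank-one) template ratios destroy uniqueness. It gives no sufficient condition for global uniqueness at any $r\ge2$, and its error bounds assume that the fitted factors are already near the true ones.

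The natural object for comparison is the CP decomposition

$$\sum_{t=1}^r\operatorname{vec}A_t\otimes\operatorname{vec}B_t\otimes\operatorname{vec}C_t. \tag{2}$$

Kruskal's theorem does not apply directly, because $X$ reveals only $mpn$ of the $(mpn)^2$ entries of (2).

We show that every equality between two BM representations lifts, at most entries, to an equality between two CP decompositions. The only information lost in the lift is described by linear relations with separable coefficients. This yields a sharp Kruskal theorem for BM representations and, under nondegeneracy conditions, an equivalence between uniqueness of (1) and of (2). A quantitative version gives global stability under a spectral certificate. At rank two we obtain a partial converse to the separable-ratio obstruction.

The results concern fully observed real or complex tensors. Competing factors are arbitrary: they may contain zeros, be very large, or cancel one another. Our constants are large, so the hypotheses are intended for large formats.

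## 2 BM TEMPLATES AND THEIR SEPARABLE RELATIONS

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $r\ge2$, and $(i,j,k)\in[m]\times[p]\times[n]$. An index triple is a *cell*, and an index pair of a template is a *position*. A *line* fixes two indices and a *slice* fixes one. A statement holds *outside density $\eta$* if it fails on at most an $\eta$ fraction of the cells or positions in question. We write $A(e)=(A_t(e))_t\in\mathbb F^r$ and $U_A=\operatorname{span}_eA(e)$, and we use $\odot$ for the entrywise product. Definitions given for $A$ apply equally to $B$ and $C$.

The reference representation $\theta=(A,B,C)$ has nonzero entries. A *competitor* $(A',B',C')$ is any $r$-term triple, with terms $T'_t$ and sum $X'$. Zero terms are allowed. We call $\theta$ *identifiable* if every competitor with $X'=X$ has the same terms up to order. By Anonymous (2027, Theorem 2), this implies global uniqueness modulo gauge and permutation. A CP decomposition with $r$ terms is *unique* if its sum has no other decomposition with at most $r$ terms.

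### 2.1 SEPARABLE KRUSKAL RANK

Fix a tolerance $0<\epsilon\le1/100$ and put

$$q=\lceil 8r/\epsilon^2\rceil,\qquad L=q^3.$$

For a subspace $W\subseteq\mathbb F^r$, let $k(W)$ be the largest $k\le r$ such that any $k$ coordinate functionals are independent on $W$. Thus $k(U_A)$ is the usual Kruskal rank of the vectors $\operatorname{vec}A_t$.

**Definition 1.** A *separable system* is a matrix function $M(i,k)=E_i\odot F_k$, where $E_i,F_k\in\mathbb F^{L\times2r}$. Let $W_M(e)\subseteq\mathbb F^r$ be the projection of $\ker M(e)$ to the first $r$ coordinates. The system *fits* $A$ if $A(e)\in W_M(e)$ outside density $\epsilon^2$.

- The *separable Kruskal rank* $k_A$ is the largest $k$ such that every fitting system has $k(W_M(e))\ge k$ outside density $\epsilon$.
- The family $A$ is *free* if every fitting system has $W_M(e)\supseteq U_A$ outside density $\epsilon$.

A separable system is therefore a list of at most $L$ linear equations, with rank-one coefficient matrices, in the templates and $r$ auxiliary matrices. Constant coefficients are allowed, so $k_A\le k(U_A)$, with equality for free families. A separable ratio $A_2(i,k)=u_iv_kA_1(i,k)$ forces $k_A\le1$. Sections 4 and 5 give ways to verify freeness.

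### 2.2 CONDITIONS ON LINES AND SLICES

Densities cannot detect a defect confined to one line. Yet if $\sum_tz_tT_t(i,\cdot,k)=0$ for some $z\ne0$, multiplying each $A_t(i,k)$ by $1+sz_t$ preserves $X$ for every $s$. Exact uniqueness therefore needs a further hypothesis.

**Definition 2.** Let $0<\delta\le1/4$.

- $\theta$ is *$\delta$-spread* if, on every line, the vectors $T(i,j,k)\in\mathbb F^r$ still span $\mathbb F^r$ after any fraction of at most $2\delta$ is deleted. Unless $U_A=U_B=U_C=\mathbb F^r$, we also require that the values on every row and column of each family still span that family's space $U$ after such a deletion.
- $\theta$ is *$\delta$-slice-unique* if the following holds, together with its analogues in the other two modes. For every $j$ and all $I\subseteq[m]$, $K\subseteq[n]$ of density at least $1-\delta$, an identity $\sum_tA_t(i,k)b'_t(i)c'_t(k)=X(i,j,k)$ on $I\times K$ forces the $t$-th summand to equal $T_t(i,j,k)$ there, for every $t$.

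## 3 GLOBAL IDENTIFIABILITY AT ARBITRARY RANK

**Theorem 3.** *Let $0<\delta\le1/4$ and $\epsilon\le\delta^2/(200r)$.*

*(a) Suppose that*

$$k_A+k_B+k_C\ge2r+2. \tag{3}$$

*Then $X$ has BM rank $r$. Every competitor with $X'=X$ can be relabeled so that $(T'_t)_t=(T_t)_t$ outside density $12\epsilon$. If $\theta$ is also $\delta$-slice-unique, it is identifiable.*

*(b) Suppose that $A,B,C$ are free and $\theta$ is $\delta$-spread. Then $\theta$ is identifiable if and only if the CP decomposition (2) is unique.*

Part (b) converts every CP uniqueness criterion into a BM criterion for free, spread representations. Both parts rest on a statement that needs no hypothesis on the templates. For a competitor, put $\widehat A=(A,A')$, with values in $\mathbb F^{2r}$, and define $\widehat B,\widehat C$ likewise. Let

$$\langle\alpha,\beta,\gamma\rangle=\sum_{t\le r}\alpha_t\beta_t\gamma_t-\sum_{t>r}\alpha_t\beta_t\gamma_t,$$

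so that $X-X'=\langle\widehat A,\widehat B,\widehat C\rangle$.

**Proposition 4.** *If $X'=X$, there are separable systems $M_A,M_B,M_C$ with two properties. Each of $M_A\widehat A$, $M_B\widehat B$, $M_C\widehat C$ vanishes outside density $\epsilon^2$. Outside density $\epsilon^2$ of the cells, the form $\langle\cdot,\cdot,\cdot\rangle$ vanishes identically on*

$$\ker M_A(i,k)\times\ker M_B(i,j)\times\ker M_C(j,k).$$

*Proof sketch for Proposition 4 and Theorem 3.* Each slice of the equation $X'=X$ is a separable relation on $\widehat A$. A bounded sample of these relations implies most of the others, so $\widehat A$ can be replaced by any solution of the sample. Doing this in all three modes proves the proposition. CP uniqueness then matches the terms at most cells. The matching permutation is constant along lines, hence constant on most of the tensor. A multiplicative identity on $2\times2\times2$ subtensors and Definition 2 remove the exceptions. Appendices A and B give the proofs. □

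## 4 SPECTRAL CERTIFICATES AND GLOBAL STABILITY

**Theorem 5.** *There is an absolute constant $c$ with the following property. Let $0<\sigma\le1$ and $\kappa=(r/\sigma)^c$, and let all entries of $\theta$ have modulus in $[\sigma,1]$. Assume the following in all three modes.*

*(C1) There are Hermitian $r\times r$ matrices $G(e)\succeq\sigma I$, with entries of modulus at most one, such that for all $t,u$,*

$$\|A_t\odot\overline{A_u}-G_{tu}\|_{\rm op}\le e^{-\kappa}\sqrt{mn}.$$

*(C2) For every $(i,k)$, the vectors $v_j=B(i,j)\odot C(j,k)$ satisfy $\frac1p\sum_jv_jv_j^*\succeq\frac12\sigma^2I$.*

*Then $\theta$ is identifiable. Moreover, for every competitor and every $0<\nu\le1/\kappa$,*

$$\|X'-X\|_\infty\le\nu\quad\Longrightarrow\quad\min_{\pi\in S_r}\max_t\|T'_{\pi(t)}-T_t\|_\infty\le\kappa\nu. \tag{4}$$

*If only $\|X'-X\|_F\le\nu\sqrt{mpn}$, one permutation gives $\max_t|T'_{\pi(t)}-T_t|\le\kappa\nu$ on at least 99% of the cells.*

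*In place of (C1) and (C2), suppose that the vectors $A(e),B(e),C(e)$ at all positions are independent and random, each with second-moment matrix $\succeq\sigma I$. If $\min(m,p,n)\ge\kappa\log(2mpn)$, the same conclusions hold with probability at least $1-1/(mpn)$.*

*Proof sketch.* The solution spaces of a separable system vary with the position in a way that has bounded VC dimension. Condition (C1) prevents such spaces from tracking $A$ unless they are all of $\mathbb F^r$ at most positions. In particular, it certifies freeness. The same argument applies to approximate solutions, so the lift produces an approximate CP decomposition of the unit tensor, which is stable. See Appendix C. □

The normalized factors of Anonymous (2027, equation (15)) are ratios of products of term entries. Thus (4) also controls those factors, without assuming that they start near the truth. Given $G$, both conditions are eigenvalue computations. Finding $G$ is a semidefinite feasibility problem.

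For an explicit example, let $N\ge\exp(2r^c)$ be prime, let $\omega$ be a primitive $N$th root of unity, and take

$$A_t=\omega^{t(ik+k^2)},\qquad B_t=\omega^{t(ij+i^2)},\qquad C_t=\omega^{t(jk+j^2)}.$$

With $\sigma=1$ and $G=I$, the norms in (C1) are $0$ or $\sqrt N$. The off-diagonal entries in (C2) are Gauss sums of modulus $N^{-1/2}$, so both conditions hold. The random statement covers, for instance, arbitrary templates with entries in $[1/2,3/4]$ perturbed by independent signs $\pm s$, where $s\le1/4$ and $\sigma=s^2$.

## 5 STRUCTURED TEMPLATES AND EXACT AMBIGUITIES

Freeness also holds for templates tied together by linear or nonlinear constraints, such as entrywise powers of one matrix.

**Proposition 6.** *Let $f_A,f_B,f_C$ be real-analytic maps from connected open subsets of Euclidean spaces to $(\mathbb F^\times)^r$. Set $A(e)=f_A(\xi_e)$, and similarly for $B,C$, with a separate parameter at every position.*

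*(a) If $\min(m,p,n)\ge8rL/\epsilon$, then for almost all parameters the families are free, and each space $U$ is the span of the image of the corresponding map.*

*(b) There is an absolute constant $c_0$ such that, if $\min(m,p,n)\ge c_0r^{11}$, then for almost all parameters $\theta$ is identifiable exactly when (2) is unique.*

The proof, in Appendix D, compares transcendence degrees.

### 5.1 SHARPNESS OF THE THRESHOLD

**Proposition 7.** *Let $k_1,k_2,k_3\in[r]$ sum to $2r+1$, and let $\min(m,p,n)\ge8rL/\epsilon$. There are a representation with $(k_A,k_B,k_C)=(k_1,k_2,k_3)$ and a competitor with $X'=X$ such that $T'_s\ne T_t$ at every cell, for all $s,t$.*

*Proof.* Take distinct positive $x_1,\dots,x_{2r}$ and put $w_t=\prod_{u\ne t}(x_t-x_u)^{-1}$. At the positions of the three families, choose polynomials $f_e,g_e,h_e$ with positive coefficients and degrees $k_1-1,k_2-1,k_3-1$. For $t\le2r$, set $A_t(e)=w_tf_e(x_t)$, $B_t(e)=g_e(x_t)$ and $C_t(e)=h_e(x_t)$.

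The product of the three polynomials at a cell has degree $2r-2$, so Lagrange interpolation gives $\sum_{t\le r}T_t=-\sum_{t>r}T_t$. At each cell, the ratio of two different terms is a nonconstant function of the coefficients. Hence for almost all coefficients the two sides share no term at any cell. Proposition 6(a) and the Vandermonde determinant give the stated ranks. □

### 5.2 RANK TWO AND TEMPLATE RATIOS

Nonseparable ratios do not suffice for uniqueness. Let $(x_i),(y_j),(z_k)$ be increasing positive sequences, and let $Z$ be a generic positive matrix. For every $u$,

$$(x_i+z_k)(x_i+y_j)+Z_{jk}=(x_i+z_k+u)(x_i+y_j-u)+\big[Z_{jk}-u(y_j-z_k-u)\big].$$

The left side is thus an ambiguous two-term representation, although every $2\times2$ minor of its three template ratios is nonzero. Two of these ratios have rank two. Low-rank structure of this kind is unavoidable.

**Corollary 8.** *There is an absolute constant $c_1>0$ with the following property. Let $r=2$, and suppose that on every line each value of $T_1/T_2$ occurs at fewer than half of the cells. If $\theta$ is not identifiable, then some template ratio agrees, on a set of density at least $c_1$, with an entrywise quotient of two matrices of rank at most six.*

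The proof is in Appendix D.

## 6 RELATED WORK

**CP uniqueness.** Kruskal's criterion has been extended by Domanov & De Lathauwer (2013) and Lovitz & Petrov (2023), among others. Theorem 3(b) transfers these criteria to the BM model. Derksen (2013) proved that Kruskal's inequality is sharp, and Proposition 7 is the BM counterpart. Bhaskara et al. (2014) proved a robust Kruskal theorem for bounded CP competitors. Our stability proof uses Jennrich's diagonalization argument (Harshman, 1970).

**BM decompositions.** The product is due to Mesner & Bhattacharya (1990). Gnang & Filmus (2020) related BM rank to left–right diagonal dependence of matrices, and each row of a separable system is an equation of their form. Tian et al. (2025) address nonuniqueness through regularization. The closest work is Anonymous (2027), whose separable-ratio construction motivates Definition 1. We know of no published deterministic criterion for global BM uniqueness with $r\ge2$.

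**Proof techniques.** Our sampling lemma uses a leave-one-out argument in the style of Clarkson (1995). The removal of exceptional cells follows the idea of self-correction (Blum et al., 1993). Approximating matrices of bounded VC dimension by few rectangles is standard (Haussler, 1995; Lovász & Szegedy, 2010).

## 7 DISCUSSION AND CONCLUSION

Theorem 3(b) leaves three possible sources of BM ambiguity: nonuniqueness of the CP decomposition (2), separable relations among templates, and degenerate lines, rows or columns. Under the certificate of Theorem 5, a small reconstruction error alone guarantees recovery of the terms.

We have not optimized the polynomial bounds, and they remain far from the parameter-count ceiling of about $N/3$ terms. The spectral certificate covers only polylogarithmically many terms. We give no algorithm for finding an accurate fit.

## REPRODUCIBILITY STATEMENT

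Appendices A–D contain all proofs not given above. No result depends on computation.

## REFERENCES

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

Anonymous. When does reconstruction identify BM tensor representations? Under review at ICLR, 2027.

A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

H. Derksen. Kruskal's uniqueness inequality is sharp. *Linear Algebra and its Applications*, 438, 2013.

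I. Domanov and L. De Lathauwer. On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part II. *SIAM Journal on Matrix Analysis and Applications*, 34, 2013.

E. K. Gnang and Y. Filmus. On the Bhattacharya-Mesner rank of third order hypermatrices. *Linear Algebra and its Applications*, 588, 2020.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

R. A. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16, 1970.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18, 1977.

L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer, 2010.

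B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11, 2023.

D. M. Mesner and P. Bhattacharya. Association schemes on triples and a ternary algebra. *Journal of Combinatorial Theory, Series A*, 55, 1990.

F. Tian, M. E. Kilmer, E. Miller, and A. Patra. Tensor BM-decomposition for compression and analysis of video data. *Numerical Linear Algebra with Applications*, 32, 2025.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## A LIFTING BM IDENTITIES TO CP IDENTITIES

**Lemma 9.** *Let $\mathcal B,\mathcal C$ be finite lists of $\mathbb F^{2r}$-valued functions of $(i,j)$ and of $(j,k)$, and let $\nu,\zeta\ge0$. Suppose that, outside density $\zeta$ of the cells, $|\langle\widehat A,\beta,\gamma\rangle|\le\nu$ for all $\beta\in\mathcal B$, $\gamma\in\mathcal C$. For every integer $s\ge1$ there is a matrix function $M(i,k)=E_i\odot F_k$ with $s|\mathcal B||\mathcal C|$ rows such that:*

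*(i) $\|M(e)\widehat A(e)\|_\infty\le\nu$ outside density $2s\zeta$;*

*(ii) outside density $4r/s$ of the cells, all $\alpha\in\mathbb F^{2r}$, $\beta\in\mathcal B$ and $\gamma\in\mathcal C$ satisfy*

$$|\langle\alpha,\beta(i,j),\gamma(j,k)\rangle|\le2r\|M(i,k)\alpha\|_\infty.$$

*Proof.* Draw $j_1,\dots,j_s$ independently and uniformly. Take as rows the linear forms $\langle\cdot,\beta(i,j_l),\gamma(j_l,k)\rangle$. Their coefficients are separable in $(i,k)$. The expected density of failures in (i) is at most $s\zeta$.

For (ii), fix $(i,k)$ and draw one more index $j_0$. Among the forms arising from all $s+1$ draws, choose a basis of their span with maximal volume. By Cramer's rule, every one of these forms is a combination of the basis with coefficients of modulus at most one. At most $2r$ draws contribute to the basis.

Call a draw *redundant* if each of its forms is a combination of forms from the other draws with coefficient $\ell_1$-norm at most $2r$. All but at most $2r$ draws are redundant. By symmetry, draw $0$ fails to be redundant with probability at most $2r/(s+1)$. This bounds the expected density of failures in (ii).

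By Markov's inequality, each of the two stated density bounds fails with probability less than $1/2$. Some sample satisfies both. □

*Proof of Proposition 4.* We apply Lemma 9 with $\nu=0$ once in each mode.

1. Apply it to $\widehat A$ with the lists $\{\widehat B\},\{\widehat C\}$ and $s=q^3$. This gives $M_A$ with $M_A\widehat A=0$. Let $\mathcal A$ consist of $2r$ functions whose values span $\ker M_A(e)$ at every $e$. By (ii), $\langle\alpha,\widehat B,\widehat C\rangle=0$ for all $\alpha\in\mathcal A$, outside density $4r/q^3$.
2. Apply it to $\widehat B$ with the lists $\mathcal A,\{\widehat C\}$ and $s=q^2$. This gives $M_B$ with $M_B\widehat B=0$ outside density $8r/q\le\epsilon^2$. Let $\mathcal B$ span $\ker M_B$ in the same way. Then $\langle\alpha,\beta,\widehat C\rangle=0$ on $\mathcal A\times\mathcal B$, outside density $4r/q^2$.
3. Apply it to $\widehat C$ with the lists $\mathcal A,\mathcal B$ and $s=q$. This gives $M_C$ with $M_C\widehat C=0$ outside density $\epsilon^2$. By (ii), the form vanishes on the product of the three kernels outside density $4r/q\le\epsilon^2$.

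The systems have $q^3$, $2rq^2$ and $4r^2q$ rows. All three numbers are at most $L$, and we pad with zero rows. □

## B FROM CP UNIQUENESS TO GLOBAL BM UNIQUENESS

Kruskal's theorem states that an $r$-term CP decomposition $\sum_ta_t\otimes b_t\otimes c_t$ is unique if the Kruskal ranks of its three lists sum to at least $2r+2$. We also use two standard facts.

- In a shortest decomposition the products $b_t\otimes c_t$ are independent. Hence the $a_t$ lie in the span of the first-mode fibers, and similarly in the other modes. Uniqueness therefore depends only on the linear relations within each list.
- In a unique decomposition no two $a_t$ are proportional, because a sum of two rank-one matrices never decomposes uniquely.

**Lemma 10.** *Suppose that the cells in a set of density at least $1-4\epsilon$ are labeled, and that labeled cells on a common line have the same label. Then some label has density at least $1-12\epsilon$.*

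*Proof.* Let $w_\pi$ be the density of label $\pi$, and let $x_\pi,y_\pi,z_\pi$ be the densities of its projections to the coordinate planes. Different labels have disjoint projections. The Loomis–Whitney inequality $w_\pi^2\le x_\pi y_\pi z_\pi$ gives

$$\sum_\pi w_\pi^{2/3}\le\sum_\pi(x_\pi+y_\pi+z_\pi)/3\le1.$$

Thus $1-4\epsilon\le\sum_\pi w_\pi\le\max_\pi w_\pi^{1/3}$. Cubing proves the claim. □

Write $\rho_t=T'_t/T_t$ and $z\cdot T=\sum_tz_tT_t$.

**Lemma 11.** *Suppose that, on every subset of density at least $1-\delta$ of every line, the vectors $T(i,j,k)$ span $\mathbb F^r$. Let $\Omega$ be a set of cells of density at least $1-\delta/4$. Call a slice dense if $\Omega$ has density at least $1-\delta/4$ in it.*

*(a) If $X'=X$ and $\rho=\mathbf 1$ on $\Omega$, then $\rho=\mathbf 1$ at every cell whose three slices are dense.*

*(b) Suppose that $|T_t|\le1$ and that $\max|z\cdot T|\ge g\|z\|_\infty$ for all $z$ on each such subset of a line. Suppose also that $\|X'-X\|_\infty\le\mu$ and $\|\rho-\mathbf 1\|_\infty\le\mu$ on $\Omega$. If $r\mu/g$ is below a small absolute constant, then $\|\rho-\mathbf 1\|_\infty=O(r\mu/g)$ at every cell whose three slices are dense.*

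*Proof.* Each $\rho_t$ is a product of three pairwise functions. Coordinatewise, therefore,

$$\rho_{ijk}\,\rho_{ij_0k_0}\,\rho_{i_0jk_0}\,\rho_{i_0j_0k}=\rho_{i_0jk}\,\rho_{ij_0k}\,\rho_{ijk_0}\,\rho_{i_0j_0k_0}. \tag{5}$$

Let $i$ and $k$ index dense slices. By averaging, there are $i_0,k_0$ for which

$$J_0=\{j:(i_0,j,k_0),\ (i,j,k_0),\ (i_0,j,k)\in\Omega\}$$

has density at least $1-3\delta/4$. Fix $j_0\in J_0$ and put $z=\rho_{ij_0k}$.

In case (a), equation (5) gives $\rho_{ijk}=z$ for $j\in J_0$. Hence $(z-\mathbf 1)\cdot T=0$ there, and $z=\mathbf 1$. In case (b), it gives $\rho_t(i,j,k)=z_t(1+O(\mu))$ for $j\in J_0$. Hence

$$g\|z-\mathbf 1\|_\infty\le O(r\mu)\,(1+\|z-\mathbf 1\|_\infty),$$

and $\|z-\mathbf 1\|_\infty=O(r\mu/g)$. In both cases the conclusion holds outside density $3\delta/4$ on every line contained in two dense slices.

Now let all three slices through $(i,j,k)$ be dense, and choose $(i_0,j_0,k_0)$ uniformly. The probability that the conclusion has not been established at one of the other seven cells in (5) is at most $4(\delta/4)+3(3\delta/4)<1$. For a successful choice, (5) gives the conclusion at $(i,j,k)$. □

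*Proof of Theorem 3.* In Steps 1–3, assume either (3), or the hypotheses of (b) together with uniqueness of (2). Let $X'=X$.

**Step 1: most cells.** The systems of Proposition 4 fit their families. Outside density $3\epsilon+4\epsilon^2\le4\epsilon$, a cell has three properties:

- the trilinear form vanishes on the product of the kernels;
- the kernels contain $\widehat A,\widehat B,\widehat C$, respectively;
- their projections satisfy the rank bounds of Definition 1 in case (a), or contain $U_A,U_B,U_C$ in case (b).

In case (b), replace each kernel by its subspace lying over the corresponding $U$. This subspace still contains the actual value and still depends only on the position.

At such a cell, regard the coordinates as functionals on the three spaces. Then

$$\sum_{t\le r}\alpha_t\otimes\beta_t\otimes\gamma_t=\sum_{t\le r}\alpha_{r+t}\otimes\beta_{r+t}\otimes\gamma_{r+t}.$$

The left side is unique. In case (a) this is Kruskal's theorem, and in case (b) its lists have the same relations as those of (2). A permutation $\pi$ therefore matches the summands. Evaluating at $(\widehat A,\widehat B,\widehat C)$ gives $T'_{\pi(t)}=T_t$ at the cell.

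The functionals $\alpha_1,\dots,\alpha_r$ are pairwise nonproportional, and $\alpha_{r+\pi(t)}$ is a nonzero multiple of $\alpha_t$. Hence $\pi$ is determined by $(i,k)$. It is likewise determined by $(i,j)$ and by $(j,k)$. By Lemma 10, after one relabeling, $\rho=\mathbf 1$ outside density $12\epsilon$. No competitor term is zero, so $X$ has BM rank $r$.

**Step 2: slice-uniqueness gives all cells.** Assume that $\theta$ is $\delta$-slice-unique. This implies the spanning hypothesis of Lemma 11. Indeed, a relation $z\cdot T(i,j,k)=0$ for $k\in K$ would let us multiply each $B_t(i,j)$ by $1+z_t$ without changing the slice on $[m]\times K$.

In each mode, the slices that are not dense have density at most $48\epsilon/\delta\le\delta$. Lemma 11(a) gives $\rho=\mathbf 1$ on a box $I\times J\times K$ whose sides have density at least $1-\delta$.

Fixing one $j_0\in J$ shows that $A'_t/A_t$ is separable on $I\times K$. For every $j$, the competitor's terms on $I\times\{j\}\times K$ thus have the form $A_tb'_tc'_t$. Slice-uniqueness extends the box to $I\times[p]\times K$. The same argument in the other two modes extends it to all cells. This proves (a).

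**Step 3: slice-uniqueness holds in case (b).** Take $j,I,K,b',c'$ as in Definition 2, and put $b_t=B_t(\cdot,j)$ and $c_t=C_t(j,\cdot)$. The equations

$$\alpha_{r+t}=\alpha_t\quad(t\le r),\qquad \mathbf 1_I(i)\mathbf 1_K(k)\sum_t\big(b_t(i)c_t(k)\alpha_t-b'_t(i)c'_t(k)\alpha_{r+t}\big)=0$$

form a separable system that fits $A$. By freeness, the functional

$$Z(i,k)=\sum_t\big(b_t(i)c_t(k)-b'_t(i)c'_t(k)\big)\,\alpha_t|_{U_A}$$

is nonzero at no more than $\epsilon mn$ positions of $I\times K$.

Delete the rows with more than $\epsilon n/\delta$ such positions. There are at most $\delta m$ of them. The remaining functions $Z(i,\cdot)$ span a space of dimension at most $2r$, so their supports together occupy at most $2r\epsilon n/\delta\le\delta n$ columns. Thus $Z=0$ on a rectangle $I_1\times K_1$ whose sides have density at least $1-2\delta$.

If all three spaces $U$ equal $\mathbb F^r$, this says directly that $b'_tc'_t=b_tc_t$ on $I_1\times K_1$. Otherwise, spreadness implies that the lists in $\sum_t\alpha_t|_{U_A}\otimes b_t|_{I_1}\otimes c_t|_{K_1}$ have the same relations as those in (2). This decomposition is then unique, with pairwise nonproportional first factors, and the same equality follows.

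For $i\in I$, the ratio $z_t=b'_t(i)c'_t(k)/(b_t(i)c_t(k))$ is now independent of $k\in K_1$. Since $(z-\mathbf 1)\cdot T(i,j,k)=0$ on $K_1$, spreadness gives $z=\mathbf 1$. The terms therefore agree on $I\times K_1$. The same argument along columns gives agreement on $I\times K$. By symmetry $\theta$ is $\delta$-slice-unique, and Step 2 shows that it is identifiable.

**Step 4: the converse in (b).** Suppose that $\theta$ is identifiable. Any shortest CP decomposition of (2) supplies a competitor with $X'=X$ and $A'_t=\sum_uP_{tu}A_u$ for some constants $P_{tu}$. After relabeling, $T'_t=T_t$. Fixing $j$ shows that $A'_t(i,k)=x_iy_kA_t(i,k)$ for some vectors $x,y$.

The equations $\alpha_{r+1}=\sum_uP_{tu}\alpha_u$ and $\alpha_{r+1}=x_iy_k\alpha_t$ form a separable system that fits $A$. By freeness, at some position the relation $\sum_uP_{tu}\alpha_u=x_iy_k\alpha_t$ holds on all of $U_A$. Hence $A'_t$ is a scalar multiple of $A_t$. The same holds for $B'_t$ and $C'_t$, and the three scalars multiply to one. So (2) is unique. □

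## C CERTIFICATION AND GLOBAL STABILITY

Set $\delta=\sigma^2/(4r)$ and $\epsilon=\delta^2/(200r)$. We write $\widetilde O(\nu)$ for a quantity bounded by $(r/\sigma)^{O(1)}\nu$, where the exponent is absolute and independent of $c$. All smallness requirements below hold once $c$ is large.

In the random case, put $G(e)=\mathbb E\,A(e)A(e)^*$. The Schur product theorem gives $\mathbb E\,v_jv_j^*\succeq\sigma^2I$. Hoeffding's inequality and a union bound over lines and matrix entries then give (C2), with failure probability at most $1/(2mpn)$.

In either case, deleting a $\delta$ fraction of a line lowers the matrix in (C2) by at most $r\delta I=\frac14\sigma^2I$. Lemma 11(b) therefore applies with $g=\sigma^2/2$.

### C.1 APPROXIMATE SOLUTIONS OF SEPARABLE SYSTEMS

We use two published bounds.

- Any $N\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(8e\Delta N/D)^D$ sign vectors (Warren, 1968; Goldberg & Jerrum, 1995).
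- In a set family of VC dimension $V$, a subfamily whose pairwise symmetric differences have density at least $\eta$ has at most $e(V+1)(2e/\eta)^V$ members (Haussler, 1995).

For a separable system, define $\Gamma_M(e)\succeq0$ by

$$\alpha^*\Gamma_M(e)\alpha=\min_{\alpha'\in\mathbb F^r}\|M(e)(\alpha,\alpha')\|_2^2.$$

The symbols $\mathbb E_e$ and $\Pr_e$ refer to a uniformly chosen position.

**Lemma 12.** *Assume (C1). If $\Gamma$ equals some $\Gamma_M$, or is a pointwise limit of such functions, then*

$$\frac\sigma2\Pr_e\big[\|\Gamma\|_{\rm op}>1\big]\le\mathbb E_e\,A^*\Gamma(I+\Gamma)^{-1}A+\epsilon^2. \tag{6}$$

*In the random case, this holds for all such $\Gamma$ in all three modes, with failure probability at most $1/(2mpn)$.*

*Proof.* Put $H=\Gamma(I+\Gamma)^{-1}$. We have $\operatorname{tr}(HG)\ge\sigma\operatorname{tr}H$, and $\operatorname{tr}H\ge1/2$ when $\|\Gamma\|_{\rm op}>1$. It suffices to prove

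$$\big|\mathbb E_e\operatorname{tr}\big(H(AA^*-G)\big)\big|\le\epsilon^2. \tag{7}$$

This inequality passes to limits. By the Schur complement formula, the matrix $H$ for $\Gamma_M$ is the limit as $\tau\downarrow0$ of

$$H_\tau=I-\big[(M^*M+\operatorname{diag}(I,\tau I))^{-1}\big]_{11},$$

where the subscript selects the upper-left $r\times r$ block. So we prove (7) for $H_\tau$.

Let $h$ be the real or imaginary part of an entry of $H_\tau$. Then $|h|\le1$, and $h$ is a rational function with positive denominator. Each level set $S=\{e:h(e)>s\}$ is therefore defined by one polynomial inequality of degree $O(r)$ in $s$, $\tau$ and the real coordinates of $E_i,F_k$.

Let $Y=A_t\odot\overline{A_u}-G_{tu}$, whose entries have modulus at most two, and let $\xi=\epsilon^2/(6r^2)$. We have $h=-1+\int_{-1}^1\mathbf 1[h>s]\,ds$, and the set of all positions is itself a level set. Hence (7) follows if $|\mathbb E_e\mathbf 1_SY|\le\xi$ for all $S$ and $Y$.

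Assume (C1). Each column of $S$ is described by a polynomial in the at most $4rL$ real coordinates of $E_i$. By the sign bound, the rows of $S$ form a family of VC dimension $V=O(rL\log r)$. Replace each row by its nearest member in a maximal $\xi/4$-separated subfamily. This changes $S$ on density at most $\xi/4$ and produces a disjoint union of at most $\mathcal N=e(V+1)(8e/\xi)^V$ rectangles. Each rectangle contributes at most $e^{-\kappa}$. Thus $|\mathbb E_e\mathbf 1_SY|\le\xi/2+\mathcal Ne^{-\kappa}\le\xi$.

In the random case, regard $s$, $\tau$ and all $E_i,F_k$ as variables. The sign bound leaves at most $\exp(O(rL(m+n)\log(rmn)))$ possible sets $S$. The entries of $Y$ are independent and centered, so each pair $(S,Y)$ fails with probability at most $4\exp(-\Omega(\xi^2mn))$. The size hypothesis and a union bound finish the proof. □

Suppose now that $\mu>0$ and $\|M\widehat A\|_\infty\le\mu$ outside density $\epsilon^2$. Apply (6) to the system $\epsilon M/(\sqrt L\mu)$. Since $H\preceq\Gamma$ and $H\preceq I$, the right side is at most $(r+2)\epsilon^2$. As $2(r+2)\epsilon^2/\sigma+\epsilon^2\le\epsilon$, we obtain:

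> **(E)** Outside density $\epsilon$, we have $\|M\widehat A\|_\infty\le\mu$, and every unit vector $\alpha\in\mathbb F^r$ has an extension with $\|M(\alpha,\alpha')\|_\infty\le\sqrt L\mu/\epsilon$.

Letting $\mu\downarrow0$ shows that a fitting system has $W_M=\mathbb F^r$ outside density $\epsilon$. Thus $A$ is free and $k_A=r$.

### C.2 PROOF OF THEOREM 5

**Step 1: an approximate lift.** Assume $\|X'-X\|_F\le\nu\sqrt{mpn}$. Then $|X'-X|\le\sqrt{2L}\,\nu/\epsilon$ outside density $\epsilon^2/(2L)$.

Run the three rounds of Appendix A from this tolerance, choosing the lists differently. At a position where (E) holds, the list consists of the actual value and the extensions of the $r$ standard basis vectors. At every other position, all $r+1$ members are zero.

Zero vectors satisfy the required inequalities automatically. The sets of exceptional cells passed from one round to the next therefore have the same density bounds as before. Each round multiplies the tolerance by $2r\sqrt L/\epsilon$. At the end, outside density $4\epsilon$, (E) holds at all three positions of a cell, and the form is $\widetilde O(\nu)$ on all triples from the lists.

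Let the rows of $P(i,k)$, $Q(i,j)$, $R(j,k)$ be the second halves of the chosen extensions. At such a cell, for $\|v\|_\infty\le r$,

$$N(v):=Q\operatorname{diag}(P^\top v)R^\top=\operatorname{diag}(v)+\widetilde O(\nu), \tag{8}$$

$$Q\operatorname{diag}(A')R^\top=\operatorname{diag}(A)+\widetilde O(\nu). \tag{9}$$

The analogues of (9) hold for $B'$ and $C'$.

**Step 2: matching at most cells.** The matrix $N(\mathbf 1)$ is invertible. Hence $Q$ and $R$ are invertible, and $P^\top\mathbf 1$ has no zero entry.

We may scale corresponding columns of $P,Q,R$ by numbers with product one, scaling the corresponding values of $A',B',C'$ by the same numbers. This preserves (8), (9) and the terms. Arrange that $P^\top\mathbf 1=\mathbf 1$. For $v=(1,\dots,r)$,

$$Q\operatorname{diag}(P^\top v)Q^{-1}=N(v)N(\mathbf 1)^{-1}=\operatorname{diag}(1,\dots,r)+\widetilde O(\nu).$$

By Gershgorin's theorem, this matrix has one simple eigenvalue near each $t\in[r]$. The eigenvalue equation shows that the corresponding eigenvector is, up to scale, within $\widetilde O(\nu)$ of the $t$-th standard basis vector.

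After permuting columns and rescaling $Q$ against $R$, we therefore have $Q=I+\widetilde O(\nu)$. Then $QR^\top=N(\mathbf 1)$ gives $R=I+\widetilde O(\nu)$, and (8) gives $P=I+\widetilde O(\nu)$. Equation (9) and its analogues now yield $T'_{\pi(t)}=T_t+\widetilde O(\nu)$.

The permutation $\pi$ records where the largest entry of each column of $P$ lies, so it is determined by $(i,k)$. The matrices $Q$ and $R$ determine it in the same way. By Lemma 10, one permutation works outside density $12\epsilon<0.01$. This proves the Frobenius-norm statement. Relabel so that this permutation is the identity.

**Step 3: all cells.** Now assume $\|X'-X\|_\infty\le\nu$. Since $|T_t|\ge\sigma^3$, Step 2 and Lemma 11(b) give $\rho=\mathbf 1+\widetilde O(\nu)$ on a box $I\times J\times K$. Each side omits density at most $48\epsilon/\delta$.

Fix $j_0\in J$ and any $j\in[p]$. On $I\times K$ we have

$$\rho_t(i,j,k)=\rho_t(i,j_0,k)\,u_t(i)v_t(k)$$

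for some functions $u_t,v_t$. Put $D_t(i,k)=(u_t(i)v_t(k)-1)B_t(i,j)C_t(j,k)$ on $I\times K$, and put $D=0$ elsewhere. On $I\times K$,

$$D\cdot A=(X'-X)(i,j,k)-\sum_t\big(\rho_t(i,j_0,k)-1\big)u_tv_t\,T_t(i,j,k).$$

As $|u_tv_t|\le1+|D_t|/\sigma^2$, there is a positive $\mu=\widetilde O(\nu)$, with $\mu\le\epsilon$, such that $|D\cdot A|\le\mu(1+\|D\|_2)$ at every position.

Let $\Gamma=(\epsilon/\mu)^2\,\overline DD^\top$. This is the limit as $w\to\infty$ of $\Gamma_M$, for the separable system with rows $w(\alpha_t-\alpha_{r+t})$, $t\le r$, and

$$(\epsilon/\mu)\,\mathbf 1_I\mathbf 1_K\sum_tB_t(i,j)C_t(j,k)\,(u_tv_t\alpha_{r+t}-\alpha_t).$$

Moreover,

$$A^*\Gamma(I+\Gamma)^{-1}A=\frac{|D\cdot A|^2}{\|D\|_2^2+\mu^2/\epsilon^2}\le2\epsilon^2.$$

By (6), $\|D\|_2\le\mu/\epsilon$ outside density $6\epsilon^2/\sigma\le\epsilon$. Hence, within slice $j$, we have $\rho=\mathbf 1+\widetilde O(\nu)$ outside density $96\epsilon/\delta+\epsilon\le\delta/4$.

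The same argument applies in the other modes, so every slice is now dense. A second application of Lemma 11(b) proves (4). Letting $\nu\downarrow0$ proves identifiability. □

## D STRUCTURED TEMPLATES AND RANK TWO

*Proof of Proposition 6.* (a) Let $Z\subseteq\mathbb C^r$ be the Zariski closure of the image of $f_A$. It is irreducible, because analytic functions on a connected open set form an integral domain. Choose a countable algebraically closed field $\Bbbk\subset\mathbb C$ over which $Z$ is defined.

A polynomial over $\Bbbk$ that does not vanish on $Z^{mn}$ pulls back to a nonzero analytic function. For almost all parameters, the entries of $A$ therefore have transcendence degree $mn\dim Z$ over $\Bbbk$. Nonvanishing of analytic minors also shows that, almost everywhere, $U_A$ is the span of the image and the values at any $\dim U_A$ positions form a basis of it.

Let $M$ fit $A$, and adjoin the entries of all $E_i,F_k$ to $\Bbbk$. The resulting field $\Bbbk'$ has transcendence degree at most $2rL(m+n)$ over $\Bbbk$. Suppose that $A(e)\in W_M(e)\not\supseteq U_A$ at $b$ positions. At each of them, $A(e)$ lies in a proper subvariety of $Z$ defined over $\Bbbk'$. Subadditivity of transcendence degree gives

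$$mn\dim Z\le2rL(m+n)+mn\dim Z-b.$$

Thus $b\le\epsilon mn/2$. At most $\epsilon^2mn$ further positions have $A(e)\notin W_M(e)$, so $A$ is free.

(b) Take $\delta=1/4$ and $\epsilon=1/(3200r)$, so that $8rL/\epsilon=O(r^{11})$. Step 4 of Appendix B uses only freeness, so identifiability implies uniqueness of (2).

Conversely, if (2) is unique, the products $\operatorname{vec}B_t\otimes\operatorname{vec}C_t$ are independent. The vectors $f_B(\xi)\odot f_C(\xi')$ then span $\mathbb F^r$, and similarly in the other modes. For almost all parameters, any $r$ cells of a line therefore give independent vectors $T(i,j,k)$. Together with the basis property from (a), this makes $\theta$ $\frac14$-spread. Theorem 3(b) applies. □

*Proof of Corollary 8.* Take $\delta=1/4$ and $\epsilon=1/6400$. If $k_A=k_B=k_C=2$, all three families are free with $U=\mathbb F^2$, and the line hypothesis makes $\theta$ $\delta$-spread. Kruskal's theorem and Theorem 3(b) would then give identifiability. So in some mode, say that of $A$, a separable system satisfies $A(e)\in W_M(e)\ne\mathbb F^2$ on density at least $\epsilon/2$.

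At such a position, write $M=[M_1\ M_2\mid M']$ and let $h\le2$ be the rank of $M'$. The column $A_1M_1+A_2M_2$ lies in the column space of $M'$, whereas at least one of $M_1,M_2$ does not.

Choose $h$ independent columns of $M'$, and border them by $M_t$. For a suitable choice of $h+1$ rows, the resulting minors $D_1,D_2$ are not both zero, and

$$A_1D_1+A_2D_2=0.$$

Both minors are then nonzero, and $A_2/A_1=-D_1/D_2$.

There are at most $4L^3$ choices of rows and columns, so one choice works on density at least $c_1=\epsilon/(8L^3)$. For that choice, the Leibniz formula writes each $D_t$ as a sum of at most $3!=6$ matrices of rank at most one. □
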